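\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\DR}{\widehat{\mathbb R}}
\newcommand{\DQ}{\widehat{\mathbb Q}}
\newcommand{\st}{{\sf st}}
\newcommand{\inn}{{\sf in}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ReK}[Thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the von Neumann type trace inequality\\ for dual quaternion matrices}
\author{Claude}
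\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling, He, Qi and Feng extended von Neumann's trace inequality to arbitrary rectangular dual quaternion matrices. In this paper, we prove their theorem by a short induction on the sum of the two ranks. The proof uses only the singular value decomposition, which defines the singular values, and the fact that a sum of two squares is nonnegative. We then deduce the Hoffman-Wielandt type inequality for the singular values of any two dual quaternion matrices of the same size. This includes the case of an infinitesimal difference, which those authors left open. The eigenvalue versions of both inequalities for Hermitian matrices follow by a shift.
\end{abstract}

\section{Introduction}\label{Introd}

Dual quaternions go back to Clifford \cite{Cl73}. They describe rigid motions of space, and matrices with dual quaternion entries arise in multi-agent formation control \cite{QWL}. The spectral theory of such matrices rests on the total order of dual numbers introduced by Qi, Ling and Yan \cite{QLY}, and on the singular value decomposition (SVD) of Qi and Luo \cite{QL}, in which the singular values are nonnegative dual numbers.

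The trace inequality of von Neumann \cite{VN37} compares the inner product of two complex matrices with that of their ordered singular values. Chan and Yang \cite{CY16} obtained it for quaternion matrices. Ling, He, Qi and Feng \cite[Theorem 4.4]{LHQF} then showed that any two $m\times n$ dual quaternion matrices satisfy
\begin{equation}\label{VN}
\trace(A^*B+B^*A)\leq 2\sum_{i=1}^{s}\sigma_i(A)\sigma_i(B),\qquad s=\min\{m,n\}.
\end{equation}
Their proof passes to an auxiliary Hermitian matrix and combines dual versions of three results: a majorization lemma, Ky Fan's maximum principle, and the Fan-Hoffman inequality of \cite{LQY}.

Shorter arguments are known for complex matrices. Mirsky \cite{Mir75} reduced the problem to an inequality for doubly stochastic matrices. Grigorieff \cite{Gr91} gave a proof by convexity, and L\'eka \cite[Section 4.1]{Le17} gave one by extreme points. The shortest argument known to us is of this convexity type. One writes both matrices as nonnegative combinations of partial isometries, or \emph{layers}, bounds the inner product of a layer of rank $k$ and a layer of rank $l$ by $\min\{k,l\}$, and evaluates the resulting double sum. This argument can also be adapted to dual quaternions. Layer decompositions are used for related trace inequalities in \cite{BZ26}.

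Our proof borrows the idea of a layer from this line of work. The simplification is to remove just one layer, always from the matrix of larger rank, and to apply induction. With this choice, the only estimate needed is that a partial isometry has inner product at most $1$ with $\vx\vy^*$, for unit vectors $\vx$ and $\vy$. There is no double sum, summation by parts, majorization or variational principle, and appreciable and infinitesimal singular values are treated alike. The whole argument consists of Lemma \ref{Unit} and the proof of Theorem \ref{Main}.

From (\ref{VN}), the authors of \cite{LHQF} derived the Hoffman-Wielandt type inequality
$\|\sigma(A)-\sigma(B)\|_2\leq\|A-B\|_F$
when $A$ and $B$ have different standard parts, and also when both standard parts vanish. They asked whether it holds when the standard parts are equal and nonzero \cite[Remark 5.3]{LHQF}. We show that it does, by a single argument that covers all pairs $A,B$.

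The paper is organized as follows. Section \ref{Prelim} fixes the notation and states the two decompositions that we quote. Section \ref{SecVN} contains the proof of (\ref{VN}) and of its Hermitian variant. Section \ref{SecHW} treats the Hoffman-Wielandt type inequality, and Section \ref{Conclusion} concludes.

\section{Preliminaries}\label{Prelim}

\subsection{Dual numbers}
The dual numbers $p=p_\st+p_\inn\epsilon$, where $p_\st,p_\inn\in\mathbb R$ and $\epsilon^2=0$, form a commutative ring $\DR$. As in \cite{QLY}, they are ordered lexicographically: $p\leq q$ means that $p_\st<q_\st$, or that $p_\st=q_\st$ and $p_\inn\leq q_\inn$.

This total order is compatible with addition. Moreover, $p,q\geq0$ implies $pq\geq0$. Indeed, either both standard parts are positive, and then so is that of $pq$, or one of them vanishes, say $p_\st=0$, and then $pq=p_\inn q_\st\epsilon\geq0$. Hence inequalities may be added and may be multiplied by nonnegative dual numbers, and every square $p^2=(-p)^2$ is nonnegative.

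\subsection{Dual quaternions and dual quaternion matrices}
Let $\mathbb Q$ and $\DQ$ denote the quaternions and the dual quaternions. An element of $\DQ$ has the form $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$, where $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$, and the coefficients $q_0,\ldots,q_3\in\DR$ commute with $\mathbf i,\mathbf j,\mathbf k$. Put $\re q=q_0$ and $\bar q=2q_0-q$. The multiplication table gives
\begin{equation}\label{Scalar}
\re(\bar pq)=p_0q_0+p_1q_1+p_2q_2+p_3q_3,\qquad \re(pq)=\re(qp).
\end{equation}

A matrix $A\in\DQ^{m\times n}$ can be written as $A=A_\st+A_\inn\epsilon$ with $A_\st,A_\inn\in\mathbb Q^{m\times n}$. It is \emph{appreciable} if $A_\st\neq O$, and \emph{infinitesimal} otherwise. Its conjugate transpose is $A^*$. We call $A$ \emph{Hermitian} if $A^*=A$, \emph{partially unitary} if $A^*A=I$, and \emph{unitary} if $A^*A=AA^*=I$. A column $\vx$ with $\vx^*\vx=1$ is a \emph{unit vector}.

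For matrices or columns of the same size, define the dual number
$$
\langle A,B\rangle=\re\trace(A^*B)=\tfrac12\trace(A^*B+B^*A).
$$
By the first identity in (\ref{Scalar}), this is the dot product of the $4mn$ dual number coordinates of $A$ and $B$. So it is symmetric and $\DR$-bilinear, and $\langle A,A\rangle\geq0$. By the second identity, $\re\trace(XY)=\re\trace(YX)$. Thus, whenever the sizes match,
\begin{equation}\label{Adj}
\langle PA,B\rangle=\langle A,P^*B\rangle,\qquad \langle AQ,B\rangle=\langle A,BQ^*\rangle.
\end{equation}
In particular, $\langle UAV^*,UBV^*\rangle=\langle A,B\rangle$ for unitary $U$ and $V$.

\subsection{Singular values and eigenvalues}
The following two theorems of Qi and Luo define singular values and eigenvalues. They are the only results on dual quaternion matrices that we quote, and the second is needed only for the Hermitian variants.

\begin{Thm}[{\cite[Theorem 6.1]{QL}}]\label{SVD}
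Every $A\in\DQ^{m\times n}$ can be written as $A=U\Sigma V^*$, where $U$ and $V$ are unitary and $\Sigma$ is an $m\times n$ diagonal matrix whose diagonal entries are dual numbers $\sigma_1(A)\geq\cdots\geq\sigma_s(A)\geq0$, with $s=\min\{m,n\}$. These entries are determined by $A$.
\end{Thm}

We write $\sigma(A)=(\sigma_1(A),\ldots,\sigma_s(A))^\top$. The \emph{rank} of $A$ is the number of its nonzero singular values, infinitesimal ones included. If $\rank A=k$, then $A=\sum_{i=1}^k\sigma_i(A)\vu_i\vv_i^*$, where $\vu_i$ and $\vv_i$ are the columns of $U$ and $V$.

\begin{Thm}[{\cite[Theorem 4.1]{QL}}]\label{Spec}
Every Hermitian $A\in\DQ^{m\times m}$ can be written as $A=U\diag(\lambda_1(A),\ldots,\lambda_m(A))U^*$, where $U$ is unitary and $\lambda_1(A)\geq\cdots\geq\lambda_m(A)$ are dual numbers determined by $A$.
\end{Thm}

We write $\lambda(A)=(\lambda_1(A),\ldots,\lambda_m(A))^\top$.

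\section{von Neumann type trace inequality}\label{SecVN}

We first record the one estimate on which the proof depends.

\begin{Lem}\label{Unit}
Let $U\in\DQ^{m\times k}$ and $V\in\DQ^{n\times k}$ be partially unitary, and let $\vx\in\DQ^m$ and $\vy\in\DQ^n$ be unit vectors. Then $\langle UV^*,\vx\vy^*\rangle\leq1$.
\end{Lem}

\begin{proof}
Put $\vz=V^*\vy$. By (\ref{Adj}), each of $\langle U\vz,U\vz\rangle$, $\langle V\vz,V\vz\rangle$ and $\langle V\vz,\vy\rangle$ equals $\langle\vz,\vz\rangle$. Hence
$$
0\leq\langle\vx-U\vz,\vx-U\vz\rangle+\langle\vy-V\vz,\vy-V\vz\rangle
=2-2\langle U\vz,\vx\rangle=2-2\langle UV^*,\vx\vy^*\rangle.\qedhere
$$
\end{proof}

We can now prove the theorem of Ling, He, Qi and Feng.

\begin{Thm}\label{Main}
Let $A,B\in\DQ^{m\times n}$ and $s=\min\{m,n\}$. Then
$$
\trace(A^*B+B^*A)\leq2\sum_{i=1}^s\sigma_i(A)\sigma_i(B).
$$
\end{Thm}

\begin{proof}
We prove $\langle A,B\rangle\leq\sum_i\sigma_i(A)\sigma_i(B)$ by induction on $\rank A+\rank B$. Both sides vanish if $A=O$ or $B=O$. Otherwise, by symmetry, we may assume that the SVDs are
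$$
A=\sum_{i=1}^ka_i\vu_i\vv_i^*,\qquad B=\sum_{j=1}^lb_j\vx_j\vy_j^*,\qquad k=\rank A\geq l=\rank B\geq1.
$$
Let $W=\sum_{i=1}^k\vu_i\vv_i^*$. The matrix $A-a_kW=\sum_{i=1}^k(a_i-a_k)\vu_i\vv_i^*$ has singular values $a_1-a_k\geq\cdots\geq a_k-a_k=0$, followed by zeros, so its rank is less than $k$. Since $l\leq k$, the induction hypothesis for the pair $(A-a_kW,B)$, together with Lemma \ref{Unit}, gives
\begin{align*}
\langle A,B\rangle&=\langle A-a_kW,B\rangle+a_k\sum_{j=1}^lb_j\langle W,\vx_j\vy_j^*\rangle\\
&\leq\sum_{j=1}^l(a_j-a_k)b_j+a_k\sum_{j=1}^lb_j=\sum_{j=1}^la_jb_j.\qedhere
\end{align*}
\end{proof}

\begin{ReK}
The choice $k\geq l$ is what replaces Ky Fan's principle. For $k<l$, one would need the finer bound $\langle W,B\rangle\leq b_1+\cdots+b_k$. Exchanging $A$ and $B$ avoids that case. The proof also never inverts a singular value or takes a square root, so the zero divisors of $\DR$ cause no difficulty. It applies word for word to real, complex and quaternion matrices.
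\end{ReK}

The variant for Hermitian matrices \cite[Theorem 4.6]{LHQF} follows by a shift.

\begin{Cor}\label{HermVN}
If $A,B\in\DQ^{m\times m}$ are Hermitian, then
$$
\trace(AB+BA)\leq2\sum_{i=1}^m\lambda_i(A)\lambda_i(B).
$$
\end{Cor}

\begin{proof}
Choose a real number $c$ with $\lambda_m(A)+c\geq0$ and $\lambda_m(B)+c\geq0$. Theorem \ref{Spec} then provides SVDs of $A+cI$ and $B+cI$, so
\begin{equation}\label{Shift}
\sigma_i(A+cI)=\lambda_i(A)+c,\qquad\sigma_i(B+cI)=\lambda_i(B)+c.
\end{equation}
By Theorem \ref{Main}, $\langle A+cI,B+cI\rangle\leq\sum_i(\lambda_i(A)+c)(\lambda_i(B)+c)$. Unitary invariance gives $\langle A,I\rangle=\sum_i\lambda_i(A)$ and $\langle I,B\rangle=\sum_i\lambda_i(B)$, so all terms containing $c$ cancel.
\end{proof}

\section{Hoffman-Wielandt type inequality}\label{SecHW}

For a quaternion matrix $X$, let $\|X\|_F=\sqrt{\langle X,X\rangle}$. The Frobenius norm of a dual quaternion matrix, as used in \cite{LHQF}, is
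\begin{equation}\label{Norm}
\|X\|_F=\begin{cases}
\|X_\st\|_F+\dfrac{\langle X_\st,X_\inn\rangle}{\|X_\st\|_F}\,\epsilon,&X_\st\neq O,\\[2ex]
\|X_\inn\|_F\,\epsilon,&X_\st=O.
\end{cases}
\end{equation}
For columns it is denoted by $\|\cdot\|_2$.

Since $\langle A,A\rangle=\sum_i\sigma_i(A)^2$, and likewise for $B$, Theorem \ref{Main} is equivalent to
\begin{equation}\label{Squared}
\sum_{i=1}^s\big(\sigma_i(A)-\sigma_i(B)\big)^2\leq\langle A-B,A-B\rangle.
\end{equation}
For quaternion matrices, taking square roots gives an inequality of Hoffman-Wielandt type \cite{HW53}. When $A-B$ is infinitesimal, however, (\ref{Squared}) says only that $0\leq0$. We recover the lost information by replacing $\epsilon$ with a small real parameter. The view of dual norms as one-sided derivatives, which underlies this step, was developed for dual real matrices by Wei, Ding and Wei \cite{WDW}.

For a dual number, vector or matrix $X$ and a real $t>0$, put $X[t]=X_\st+tX_\inn$. All $O(t^2)$ terms below refer to $t\downarrow0$. We need three elementary facts.
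\begin{itemize}
\item[(a)] If $p\leq q$ in $\DR$, then $p[t]\leq q[t]$ for all small $t>0$. Conversely, $p[t]\leq q[t]+O(t^2)$ implies $p\leq q$. For the converse, first let $t\downarrow0$. If $p_\st=q_\st$, cancel these terms, divide by $t$, and let $t\downarrow0$ again.
\item[(b)] $(XY)[t]=X[t]\,Y[t]+O(t^2)$, by expanding the product.
\item[(c)] $(\|X\|_F)[t]=\|X[t]\|_F+O(t^2)$. By (\ref{Norm}), this is Taylor's formula if $X_\st\neq O$, and it holds without an error term if $X_\st=O$.
\end{itemize}

\begin{Lem}\label{Lift}
For every $A\in\DQ^{m\times n}$ there are matrices $A_t\in\mathbb Q^{m\times n}$ such that $A_t=A[t]+O(t^2)$ and $\sigma(A_t)=\sigma(A)[t]$ for all small $t>0$.
\end{Lem}

\begin{proof}
Let $A=U\Sigma V^*$ be an SVD. The two parts of $U^*U=UU^*=I$ show that $U_\st$ is unitary and that $K=U_\st^*U_\inn$ satisfies $K^*=-K$. Therefore $U_t=U_\st\exp(tK)$ is a unitary quaternion matrix, and $U_t=U[t]+O(t^2)$. Define $V_t$ in the same way, and put $A_t=U_t\,\Sigma[t]\,V_t^*$. By (b), $A_t=A[t]+O(t^2)$. By (a), the diagonal of $\Sigma[t]$ is nonnegative and nonincreasing for small $t>0$, so the factorization defining $A_t$ is an SVD.
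\end{proof}

\begin{Thm}\label{HW}
For all $A,B\in\DQ^{m\times n}$, we have
$$
\|\sigma(A)-\sigma(B)\|_2\leq\|A-B\|_F.
$$
\end{Thm}

\begin{proof}
Take $A_t$ and $B_t$ from Lemma \ref{Lift}. For this pair, (\ref{Squared}) is an inequality between nonnegative real numbers, so we may take square roots. Using (c) at both ends, we obtain, for small $t>0$,
\begin{align*}
\big(\|\sigma(A)-\sigma(B)\|_2\big)[t]&=\|\sigma(A_t)-\sigma(B_t)\|_2+O(t^2)\\
&\leq\|A_t-B_t\|_F+O(t^2)\\
&=\|(A-B)[t]\|_F+O(t^2)=\big(\|A-B\|_F\big)[t]+O(t^2).
\end{align*}
The assertion now follows from (a).
\end{proof}

\begin{ReK}
Suppose that $A_\st=B_\st$. Theorem \ref{HW} and (\ref{Norm}) then show that $\sigma(A)-\sigma(B)$ is infinitesimal and that
$\|(\sigma(A)-\sigma(B))_\inn\|_2\leq\|A_\inn-B_\inn\|_F$.
This answers the question in \cite[Remark 5.3]{LHQF} affirmatively.
\end{ReK}

The Hermitian version \cite[Theorem 5.5]{LHQF} no longer needs a separate argument.

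\begin{Cor}
If $A,B\in\DQ^{m\times m}$ are Hermitian, then $\|\lambda(A)-\lambda(B)\|_2\leq\|A-B\|_F$.
\end{Cor}

\begin{proof}
Apply Theorem \ref{HW} to $A+cI$ and $B+cI$, with $c$ as in (\ref{Shift}).
\end{proof}

\section{Conclusion}\label{Conclusion}
We proved the von Neumann type trace inequality for dual quaternion matrices by lowering the larger of the two ranks one step at a time. Beyond the SVD, each step uses only the nonnegativity of a sum of two squares. Replacing $\epsilon$ with a small real parameter then gave the Hoffman-Wielandt type inequality with no assumption on $A-B$, and a shift gave both inequalities for the eigenvalues of Hermitian matrices.

\end{document}
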